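# Superposition of Robust and Stochastic Model Predictive Control using Initial State Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear systems driven by the sum of sub-Gaussian noise and a bounded, possibly adversarial disturbance, where the two cannot be measured separately. We show that optimizing over the initial nominal state allows a robust controller for the bounded part and an unrelated linear tube for the noise to run in parallel. The resulting convex MPC scheme is recursively feasible. It satisfies chance constraints of risk $\varepsilon$ at every time step with a tube radius of about $\sqrt{2\ln(m\tau/\varepsilon)}$ times the noise scale, for $m$ tube directions and tube memory $\tau$. On a family of plants with Gaussian noise and bounded input, no causal controller improves on the term $\sqrt{2\ln\tau}$ in the worst case, while affine controllers can need a margin of order $\tau^{1/4}$. Finally, suppose that the constraint polytope, the disturbance set and the i.i.d. noise are symmetric, and that $\varepsilon$ is small relative to the inverse recovery horizon of the plant. Then the scheme solves the problem whenever any causal controller does, after the constraints are inflated by $O(\sqrt{\ln(m/\varepsilon)})$. The constant depends only on the sub-Gaussian constant and a recovery constant.

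## 1. INTRODUCTION

Model predictive control (MPC) has two established ways of enforcing constraints under uncertainty. Robust MPC guards against every disturbance in a bounded set. Stochastic MPC (SMPC) relies on a distribution, which may have unbounded support, and accepts a small risk of violation. In practice, both kinds of disturbance act at once: noise is accompanied by biases, drifts and model errors that follow no known distribution.

In both settings, a central design choice is the initial state of the prediction. Chisci et al. (2001) use the measured state, while Mayne et al. (2005) optimize over all nominal states whose tube contains the measurement. Under unbounded noise, either choice can become infeasible. Hewing and Zeilinger (2018) therefore switch between the measurement and the last prediction. Schlüter and Allgöwer (2022), and independently Köhler and Zeilinger (2022), optimize over the segment joining the two. They prove closed-loop constraint satisfaction for unimodal i.i.d. noise and symmetric probabilistic reachable sets (PRS). Indirect feedback (Hewing et al., 2020) always keeps the last prediction.

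A main reason to let the measurement act on the constraints is to react to whatever the noise model does not describe. Hewing et al. (2020) show in simulation that indirect feedback can miss the required probability level under model mismatch, while direct feedback attains it. The above guarantees, however, presume that the noise model is correct. They show that moving the initial state does no harm, but not what it gains. Köhler et al. (2023) also point out that interpolation remains more restrictive than the initialization used in robust MPC.

Schemes that combine stochastic and bounded uncertainty, such as those of Paulson et al. (2019) and Arcari et al. (2023), construct a stochastic and a robust tube around a common linear feedback. That feedback has to compromise between two tasks, as in mixed $\mathcal H_2/\ell_1$ control (Voulgaris, 1995). Yu and Ho (2020) blend several linear controllers by splitting each disturbance according to its magnitude. Magnitude, however, does not reveal a small persistent disturbance hidden in larger noise.

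Our main contribution is to show that initial state optimization removes this compromise, at a logarithmic price.

1. Any robust controller for the bounded disturbance can be superposed with any stabilizing linear tube for the noise, although only their sum is observed (Thm. 4). The noise must be sub-Gaussian, but need not be unimodal, symmetric or independent.
2. The price, a tube radius of $\sqrt{2\ln\tau}$ to leading order, is optimal over all causal controllers on a family of plants with Gaussian noise and bounded input. On the same family, affine controllers lose polynomially (Thm. 12).
3. Under symmetry and recovery assumptions, and for i.i.d. noise and small risk, the scheme matches every causal controller up to a logarithmic inflation of the constraints (Thm. 10).

The hyperbolic cosine potential that we use goes back to Spencer (1977). Steering a potential against an adversary is in the spirit of Blackwell (1956), and the drift argument is in that of Hajek (1982). Sub-Gaussian tubes for SMPC were studied by Ao et al. (2025).

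Sec. 2 states the problem and Sec. 3 presents the scheme. The guarantees are proven in Sec. 4, followed by comments on implementation in Sec. 5. Sec. 6 contains the example that yields the lower bounds.

*Notation:* The prediction of $z$ made at time $k$ for time $k+i$ is $z_i(k)$. We write $y=(x,u)$, $\|x\|_Q^2=x^\top Qx$, and $\ominus$ for the Pontryagin difference. For a gain $K$, we set $A_K=A+BK$ and $\bar K=[I\;\;K^\top]^\top$.

## 2. PROBLEM SETUP

We consider the system

$$x(k+1)=Ax(k)+Bu(k)+w(k)+d(k)\tag{1}$$

with known initial state. A *causal controller* selects $u(k)$ as a measurable function of $x(0),\dots,x(k)$ and a random seed. Let $\mathcal F_k$ be a filtration containing the seed and both disturbances up to time $k-1$. The noise is sub-Gaussian with variance proxy $W\succeq0$, i.e.,

$$\mathbb E\big[e^{a^\top w(k)}\mid\mathcal F_k\big]\le e^{a^\top Wa/2}\qquad\forall a.\tag{2}$$

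The disturbance $d$ is *admissible* if $d(k)$ is $\mathcal F_{k+1}$-measurable and lies in a compact convex set $\mathcal D\ni0$. It may thus depend on the controller and on past and present noise, but not on future noise.

Given a closed convex set $\mathcal Y$, the goal is to ensure

$$\mathbb P\big(y(k)\in\mathcal Y\big)\ge1-\varepsilon\qquad\text{for all }k\ge0\text{ and all admissible }d.\tag{3}$$

### 2.1 Probabilistic reachable sets

Let $K$ be a stabilizing gain, designed for the noise alone. Choose directions $c_1,\dots,c_m$. For a polytope $\mathcal Y$ with facet normals $h_i$, the natural choice is $c_i=\bar K^\top h_i$. Let

$$s_{ij}^2=c_i^\top A_K^jW(A_K^j)^\top c_i ,$$

and fix $\gamma<1$ larger than the squared spectral radius of $A_K$. Let $\sigma_i>0$ and $\tau>0$ satisfy, for all $i$,

$$\sum_{j\ge0}s_{ij}^2\le\sigma_i^2,\qquad\sum_{j\ge0}\gamma^{-j}s_{ij}^2\le(1-\gamma)\,\tau\sigma_i^2.\tag{4}$$

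For Gaussian noise, $\sigma_i$ can be taken as the stationary standard deviation in direction $c_i$. We call $\tau$ the *memory* of the tube. For example, if $s_{ij}=0$ for $j>n$, then $\gamma=1-1/(2n)$ and $\tau=4n$ satisfy the second inequality in (4), since $\gamma^n\ge1/2$.

Our tube is

$$\mathcal R=\{e:\ |c_i^\top e|\le r\sigma_i,\ i=1,\dots,m\}\tag{5}$$

with a radius $r\ge2$. It does not depend on $\mathcal D$.

## 3. STOCHASTIC MPC

As usual, we split $x(k)=z_0(k)+e(k)$ into a nominal state and an error, and apply

$$u(k)=v_0(k)+Ke(k).\tag{6}$$

### 3.1 Constraint tightening

The nominal pair is restricted to $\mathcal Z=\mathcal Y\ominus\bar K\mathcal R$. The robust part of the design enters only through a robust control invariant set.

**Assumption 1.** There is a compact convex set $\Omega\ni x(0)$ such that for every $z\in\Omega$ some $v$ satisfies $(z,v)\in\mathcal Z$ and $Az+Bv\in\Omega\ominus\mathcal D$.

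This is a purely robust requirement. The feedback that renders $\Omega$ invariant may be nonlinear and need not be related to $K$.

### 3.2 Initialization

After one step, the measurement deviates from the prediction by

$$x(k+1)-z_1(k)=A_Ke(k)+w(k)+d(k).\tag{7}$$

If $d(k)$ were known, we would add it to the nominal state and leave the noise to the tube. It is not known, but any element of $\mathcal D$ can be added to the nominal state without losing feasibility. We therefore use the element that is best for the error. This choice is at least as good as the true $d(k)$, so no estimate of $d(k)$ is required.

It remains to find one measure of the error that protects all future times. We use

$$V(e)=\sum_{i=1}^m\sum_{j\ge0}\gamma^{-j}\omega_{ij}\Big[\cosh\Big(\frac{r\,c_i^\top A_K^je}{\sigma_i}\Big)-1\Big],\qquad\omega_{ij}=\exp\Big(\frac{r^2}{2\sigma_i^2}\sum_{l<j}s_{il}^2\Big).\tag{8}$$

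The term $(i,j)$ measures the threat that the present error poses to direction $i$ in $j$ steps. Since $1\le\omega_{ij}\le e^{r^2/2}$, the choice of $\gamma$ makes the series converge. Thus $V$ is finite, convex and nonnegative, with $V(0)=0$.

Define

$$b=\tfrac12(1-\gamma)\,m\tau r^2e^{r^2/2}$$

and fix a slack parameter $\theta\ge0$. For $k\ge1$, the initial state constraint is

$$V\big(x(k)-z_0(k)\big)\le\theta b+\min_{\hat d\in\mathcal D}V\big(x(k)-z_1(k-1)-\hat d\big).\tag{9}$$

We denote a minimizer on the right by $\hat d(k)$, and set $z_0(0)=x(0)$. As in Mayne et al. (2005), the error is confined to a convex set around the origin. Here, the set grows as far as the realized noise requires.

### 3.3 Stochastic MPC formulation

At time $k$, we solve

$$\begin{aligned}\min_{z(k),\,v(k)}\quad&J\big(x(k),z(k),v(k)\big)\\\text{s.t.}\quad&z_{i+1}(k)=Az_i(k)+Bv_i(k),\\&(z_i(k),v_i(k))\in\mathcal Z,\\&z_{i+1}(k)\in\Omega\ominus\mathcal D,\qquad i=0,\dots,N-1,\\&z_0(k)\text{ satisfies (9)},\end{aligned}\tag{10}$$

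and apply (6). The robust constraint on $z_1$ is a first-step constraint as in Lorenzen et al. (2017). The problem is convex if $J$ is convex. The constraint guarantees below hold for any measurable choice of feasible points, so $J$ and $N\ge1$ are free.

## 4. THEORETICAL GUARANTEES

Recursive feasibility follows from the robust part alone.

**Lemma 2.** Under Assumption 1, problem (10) is feasible at all times.

*Proof.* From any $z_0\in\Omega$, repeated use of Assumption 1 gives a sequence satisfying the first three constraints, because $\Omega\ominus\mathcal D\subseteq\Omega$. For $k=0$, take $z_0=x(0)$. For $k\ge1$, the point $z_1(k-1)+\hat d(k)$ lies in $\Omega$ and satisfies (9). □

### 4.1 Chance constraint satisfaction in closed loop

Let $f(e)=\sum_i[\cosh(rc_i^\top e/\sigma_i)-1]$ collect the terms of (8) with $j=0$. In particular, $0\le f\le V$.

**Lemma 3.** For every $\mathcal F_k$-measurable $e$,

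$$\mathbb E\big[V(A_Ke+w(k))\mid\mathcal F_k\big]\le\gamma V(e)-\gamma f(e)+b.$$

*Proof.* Put $t_{ij}=rc_i^\top A_K^je/\sigma_i$. Applying (2) to both exponentials in the hyperbolic cosine gives

$$\omega_{ij}\,\mathbb E\Big[\cosh\Big(t_{i,j+1}+\frac{rc_i^\top A_K^jw(k)}{\sigma_i}\Big)-1\,\Big|\,\mathcal F_k\Big]\le\omega_{i,j+1}\big[\cosh t_{i,j+1}-1\big]+\omega_{i,j+1}-\omega_{ij}.$$

Multiply by $\gamma^{-j}$ and sum over $i$ and $j$. The first terms on the right add up to $\gamma(V(e)-f(e))$. For the remaining terms, $1-e^{-t}\le t$ yields

$$\omega_{i,j+1}-\omega_{ij}\le e^{r^2/2}\,\frac{r^2s_{ij}^2}{2\sigma_i^2}.$$

By (4), their weighted sum is at most $b$. □

**Theorem 4 (Superposition).** Let (2) and Assumption 1 hold, and define

$$\varepsilon_r=2(1+\theta)\,m\tau\,r^2e^{-r^2/2}.\tag{11}$$

For every admissible $d$ and every $k$, the closed loop (1), (6), (10) satisfies

$$\mathbb P(y(k)\notin\mathcal Y)\le\mathbb P(e(k)\notin\mathcal R)\le\varepsilon_r .$$

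Moreover, the average of these probabilities over any interval $\{0,\dots,k\}$ is at most $(1-\gamma)\varepsilon_r/\gamma$.

*Proof.* The true $d(k)$ is a candidate in the minimum in (9). By (7), this gives the pathwise inequality

$$V(e(k+1))\le\theta b+V\big(A_Ke(k)+w(k)\big),\tag{12}$$

whose right-hand side does not contain $d(k)$. Lemma 3 implies

$$\mathbb EV(e(k+1))\le\gamma\,\mathbb EV(e(k))-\gamma\,\mathbb Ef(e(k))+(1+\theta)b.\tag{13}$$

Since $e(0)=0$, induction yields

$$\mathbb Ef(e(k))\le\mathbb EV(e(k))\le\frac{(1+\theta)b}{1-\gamma}.\tag{14}$$

Outside $\mathcal R$, we have $f\ge\cosh(r^2)-1\ge e^{r^2}/4$. Markov's inequality thus gives $\mathbb P(e(k)\notin\mathcal R)\le\varepsilon_r$. If $e(k)\in\mathcal R$, then

$$y(k)=(z_0(k),v_0(k))+\bar Ke(k)\in\mathcal Y.$$

Finally, summing (13) over time bounds the average of $\mathbb Ef(e(k))$ by $(1+\theta)b/\gamma$. The last claim follows by Markov's inequality again. □

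Thus, for fixed $\theta$, requirement (3) holds with

$$r=(1+o(1))\sqrt{2\ln(m\tau/\varepsilon)}\qquad\text{as }m\tau/\varepsilon\to\infty.$$

Without $d$, a union bound would give the radius $\sqrt{2\ln(2m/\varepsilon)}$. The bounded disturbance therefore costs the tube only the factor $\tau$ inside the logarithm, however strongly $A_K$ would amplify it.

The proof does not use the size of $\mathcal D$. It consequently extends to unbounded plant mismatch, including errors in $A$ and $B$. For the next result, let $\|y\|_{\mathcal Y}=\max_i|h_i^\top y|$, $c_i=\bar K^\top h_i$ and $\sigma_i=\sigma$.

**Corollary 5.** Let a norm $|\cdot|$, a measurable feedback $\varphi$ and $\beta\in[0,1)$ satisfy

$$\|(z,\varphi(z))\|_{\mathcal Y}\le|z|,\qquad|Az+B\varphi(z)|\le\beta|z|\qquad\forall z.$$

For some $\delta\ge0$ and $L\in[0,1)$, suppose that $|x(0)|\le\delta/(1-L)$ and that $d(k)$ lies in

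$$\mathcal D(k)=\{d:\ |d|\le(1-\beta)(\delta+L\|y(k)\|_{\mathcal Y})\}.$$

Use $v_0=\varphi(z_0)$ and $z_0(k+1)=z_1(k)+\hat d(k+1)$, with the minimum in (9) taken over $\mathcal D(k)$. Then, under (2) and with $\theta=0$ in (11),

$$\mathbb P\Big(\|y(k)\|_{\mathcal Y}>\frac{\delta+r\sigma}{1-L}\Big)\le\varepsilon_r\qquad\forall k.$$

*Proof.* Inequalities (12) and (14) remain valid. Put $t(k)=\|\bar Ke(k)\|_{\mathcal Y}$ and $\beta'=\beta+(1-\beta)L<1$. From $\|y\|_{\mathcal Y}\le|z_0|+t$, we obtain

$$|z_0(k+1)|\le\beta'|z_0(k)|+(1-\beta')\frac{\delta+Lt(k)}{1-L}.$$

Since $t(0)=0$, it follows that $\|y(k)\|_{\mathcal Y}\le(\delta+\bar t)/(1-L)$, where $\bar t$ is a convex combination of $t(0),\dots,t(k)$ with deterministic weights. We have $\cosh(rt(l)/\sigma)-1\le f(e(l))$ for each $l$. By Jensen's inequality, the bound (14) therefore also holds for $\mathbb E[\cosh(r\bar t/\sigma)-1]$. Markov's inequality completes the proof. □

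The small-gain condition involves only $\varphi$. The gain $K$ need not stabilize the mismatched plant.

### 4.2 Cost under the nominal model

The slack in (9) allows the controller to keep the previous prediction until there is evidence against the noise model. Let $K$ be the LQR gain for weights $Q,R\succ0$, with Riccati solution $P$. For i.i.d. noise of covariance $\Sigma_w$, the optimal unconstrained average cost is $\ell_{ss}=\operatorname{tr}(P\Sigma_w)$.

Let $\varphi$ be a feedback realizing Assumption 1. Suppose that it admits a function $\Lambda:\Omega\to[0,\bar\Lambda]$ with

$$\Lambda(Az+B\varphi(z))\le\Lambda(z)-\|\varphi(z)-Kz\|^2_{R+B^\top PB}.\tag{15}$$

For $\theta>0$, we use $v_i=\varphi(z_i)$ and

$$z_0(k)=\begin{cases}z_1(k-1),&\text{if }V(x(k)-z_1(k-1))\le\theta b,\\z_1(k-1)+\hat d(k),&\text{otherwise.}\end{cases}\tag{16}$$

This choice is feasible in (10), so Thm. 4 applies for every admissible $d$.

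**Theorem 6.** Under (15) and (16), if the noise is i.i.d. and $d\equiv0$, then

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\big[\|x(k)\|_Q^2+\|u(k)\|_R^2\big]\le\ell_{ss}+\frac{\bar\Lambda}{\theta(1-\gamma)}.$$

*Proof.* Let $\tilde e(k+1)=A_Ke(k)+w(k)$, which now equals $x(k+1)-z_1(k)$. Both cases of (16) give $V(e(k))\le V(\tilde e(k))$, since $0\in\mathcal D$. Lemma 3 then yields $\mathbb EV(\tilde e(k))\le b/(1-\gamma)$. Hence, the second case occurs at any given time with probability at most $1/(\theta(1-\gamma))$.

Each occurrence increases $\Lambda$ by at most $\bar\Lambda$. Since $u-Kx=v_0-Kz_0$, summing (15) bounds the long-run average of $\mathbb E\|u-Kx\|^2_{R+B^\top PB}$ by $\bar\Lambda/(\theta(1-\gamma))$. The claim follows from the Riccati identity

$$\mathbb E\big[\|x(k)\|_Q^2+\|u(k)\|_R^2+\|x(k+1)\|_P^2-\|x(k)\|_P^2\big]=\ell_{ss}+\mathbb E\|u(k)-Kx(k)\|_{R+B^\top PB}^2.\qquad\square$$

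The excess cost decays like $1/\theta$, whereas the radius required by (11) grows only like $\sqrt{\ln\theta}$.

### 4.3 Comparison with arbitrary controllers

We now show that, at small risk, the structure of (10) loses little against any other controller.

Let $\mathcal A_T$ be the set of states from which some input keeps the disturbance-free system in $\mathcal Y$ at times $0,\dots,T-1$. Let $\mathcal C_T$ be the set of states from which this can be done while also reaching the origin at time $T$.

**Assumption 7.**

(a) The set $\mathcal Y=\{y:|h_i^\top y|\le1,\ i=1,\dots,m\}$ is bounded, and $\mathcal D=-\mathcal D$.

(b) The $w(k)$ are independent of $\mathcal F_k$, identically distributed and symmetric, with covariance $\Sigma_w$. They satisfy (2) with $W=\kappa^2\Sigma_w$ for some $\kappa\ge1$, and $\mathbb E(a^\top w)^4\le\mu(a^\top\Sigma_wa)^2$ for all $a$ and some $\mu\ge1$.

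(c) There are a recovery horizon $T\ge16\mu$ and a recovery constant $\rho\ge1$ with $\mathcal A_T\subseteq\rho\,\mathcal C_T$.

Gaussian noise has $\kappa=1$ and $\mu=3$. Given (a), part (c) holds with $\rho=2$ for every controllable plant once $T$ is large. To see this, fade an admissible trajectory out linearly and cancel each removed portion of the state with a deadbeat input. The corrections are of size $O(1/T)$.

The next two lemmas extract a robust controller and a linear tube from an arbitrary solution of (3). Both average two runs with opposite noise.

**Lemma 8.** Let Assumption 7 hold, and let some causal controller satisfy (3) with $\varepsilon<1/(4T)$. Then Assumption 1 holds with $(1+\rho)\mathcal Y$ in place of $\mathcal Z$.

*Proof.* Let $\mathcal G_0$ be the whole state space and

$$\mathcal G_{t+1}=\{x:\ \exists u\text{ with }(x,u)\in\mathcal Y,\ Ax+Bu+\mathcal D\subseteq\mathcal G_t\}.$$

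These sets are closed, convex and symmetric.

Suppose that $x(0)\notin\mathcal G_{2T}$. Run two copies of the closed loop with the same seed and the same $d$, but with noise $w$ and $-w$. Their average $(\bar x,\bar u)$ obeys (1) without noise. As long as $\bar x(k)\notin\mathcal G_{2T-k}$ and $(\bar x(k),\bar u(k))\in\mathcal Y$, choose $d(k)\in\mathcal D$ such that $\bar x(k+1)\notin\mathcal G_{2T-k-1}$. Afterwards, set $d(k)=0$. The choice can be made measurably from a countable dense subset of $\mathcal D$.

This $d$ is a causal function of the seed and the noise, so it is admissible for each copy. Since $\mathcal G_0$ is the whole space, the average leaves $\mathcal Y$ at some time $k<2T$. By convexity, so does one of the copies. A union bound gives $1\le4T\varepsilon$, which is a contradiction. Thus $x(0)\in\mathcal G_{2T}$, and by symmetry and convexity also $0\in\mathcal G_{2T}$.

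Now consider the system without noise, and divide time into blocks of length $T$. Assign to each block a virtual system that receives only the disturbances of that block. The first starts at $x(0)$ and the others at the origin. During its block, each is kept in $\mathcal Y$ and ends in $\mathcal G_T\subseteq\mathcal A_T$. During the next block, it is steered to the origin within $\rho\mathcal Y$.

At most two virtual systems are active at once. Their sum therefore stays in $(1+\rho)\mathcal Y$ for all times and all $d$. Hence $x(0)$ belongs to every set of the above recursion with $\mathcal Y$ replaced by $(1+\rho)\mathcal Y$. Let $\Omega$ be the intersection of these sets. It is compact and convex. It is also robust control invariant, since for each $z\in\Omega$ the inputs valid at successive levels form nested nonempty compact sets (cf. Bertsekas, 1972). □

**Lemma 9.** Let Assumption 7 hold, and let some causal controller satisfy (3) with $\varepsilon<1/(12T)$. Then there is a gain $K$ for which $\gamma=1-1/(2T)$ exceeds the squared spectral radius of $A_K$, and (4) holds with

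$$c_i=\bar K^\top h_i,\qquad\sigma_i=13\kappa\rho,\qquad\tau=2T.$$

*Proof.* Take $d\equiv0$ and put $\hat x(k)=Ax(k)+Bu(k)$.

*Step 1: a good event.* Suppose that $\hat x(k)\notin\mathcal A_T$. The two continuations with opposite future noise average to a disturbance-free trajectory starting from $\hat x(k)$. One of them must leave $\mathcal Y$ during times $k+1,\dots,k+T$. Given $\mathcal F_k$, a violation in this interval thus has probability at least $1/2$.

Applying this at the first such $k\le T$ shows that such a time exists with probability at most $4T\varepsilon$. Hence the event

$$\mathcal E=\{y(k)\in\mathcal Y\text{ and }\hat x(k)\in\mathcal A_T\text{ for }k=0,\dots,T\}$$

has probability at least $1-6T\varepsilon>1/2$.

*Step 2: a bound for each weighting of the constraints.* Fix a probability vector $\pi\in\mathbb R^m$. Define

$$q(x)=\inf\sum_{j\ge0}\gamma^{-j}\sum_i\pi_i(h_i^\top y_j)^2,$$

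where the infimum is over finitely supported disturbance-free trajectories starting from $x$. Such trajectories exist because $\mathcal C_T$ contains a neighborhood of the origin. Being the infimum of a nonnegative quadratic form over the fibers of a linear map, $q$ is itself a quadratic form, $q(x)=x^\top Sx$. Using $\gamma^T\ge1/2$ and prepending one step to a trajectory, respectively, we find

$$q\le2T\rho^2\ \text{ on }\mathcal A_T,\qquad q(x)\le1+\gamma^{-1}q(Ax+Bu)\ \text{ for }(x,u)\in\mathcal Y.$$

Since $\gamma^{-1}-1\le1/T$, on $\mathcal E$ we obtain for $k<T$ that

$$q(\hat x(k))+2\hat x(k)^\top Sw(k)+q(w(k))=q(x(k+1))\le3\rho^2+q(\hat x(k+1)).$$

Summation shows that, on $\mathcal E$,

$$\sum_{k<T}q(w(k))+2M\le5T\rho^2,\qquad M=\sum_{k<T}\mathbf 1_{\{\hat x(k)\in\mathcal A_T\}}\,\hat x(k)^\top Sw(k).\tag{17}$$

Let $a=\operatorname{tr}(S\Sigma_w)$. The terms of $M$ are martingale differences with variance at most $2T\rho^2a$. Chebyshev's inequality gives $|M|\le2\sqrt2\,T\rho\sqrt a$ with probability at least $3/4$.

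Writing $q$ as a sum of squares and using Minkowski's inequality gives $\mathbb E\,q(w)^2\le\mu a^2$. Hence $\sum_{k<T}q(w(k))\ge Ta/2$ with probability at least $1-4\mu/T\ge3/4$.

These two events and $\mathcal E$ intersect. There, (17) yields $a\le10\rho^2+8\sqrt2\,\rho\sqrt a$, and thus $a\le148\rho^2$.

*Step 3: one linear response for all constraints.* Consider finitely supported sequences of matrices $H_j$, whose state blocks satisfy $H_0^x=I$ and $H_{j+1}^x=[A\;B]H_j$. The functions

$$\Gamma_i(H)=\sum_j\gamma^{-j}h_i^\top H_j\Sigma_wH_j^\top h_i$$

are convex. Optimizing separately along the eigenvectors of $\Sigma_w$ shows that

$$\inf_H\sum_i\pi_i\Gamma_i(H)=\operatorname{tr}(S\Sigma_w)\le148\rho^2$$

for every $\pi$. By the separating hyperplane theorem in $\mathbb R^m$, some $H$ satisfies $\Gamma_i(H)<169\rho^2$ for all $i$. This remains true when $\Sigma_w$ is replaced by $\Sigma_w'=\Sigma_w+\eta I$ with small $\eta>0$.

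*Step 4: a static gain.* The matrix $\Sigma=\sum_j\gamma^{-j}H_j\Sigma_w'H_j^\top\succeq0$ satisfies

$$\Sigma_{xx}=\Sigma_w'+\gamma^{-1}[A\;B]\,\Sigma\,[A\;B]^\top,\qquad h_i^\top\Sigma h_i\le169\rho^2.\tag{18}$$

Set $K=\Sigma_{ux}\Sigma_{xx}^{-1}$. By the Schur complement, $\Sigma\succeq\bar K\Sigma_{xx}\bar K^\top$, and therefore

$$\Sigma_{xx}\succeq\Sigma_w'+\gamma^{-1}A_K\Sigma_{xx}A_K^\top.$$

This Lyapunov inequality gives the claim on the spectral radius, as well as $\sum_j\gamma^{-j}A_K^j\Sigma_w(A_K^j)^\top\preceq\Sigma_{xx}$. Thus $\sum_j\gamma^{-j}s_{ij}^2\le169\kappa^2\rho^2$. Since $(1-\gamma)\tau=1$, both inequalities in (4) follow. □

**Theorem 10 (Near-optimality).** Let Assumption 7 hold and let $\varepsilon<1/(12T)$. Suppose that some causal controller satisfies (3), and put

$$\lambda=40\,\kappa\rho\sqrt{\ln(m/\varepsilon)}.$$

Then there is a design of (10) for the constraint set $\lambda\mathcal Y$, with any $\theta\le1$, that is feasible at all times from the same $x(0)$ and satisfies (3) for $\lambda\mathcal Y$.

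*Proof.* Take $K,\gamma,\sigma_i,\tau$ from Lemma 9, and let $r^2=8\ln(m/\varepsilon)$. Since $r^2e^{-r^2/4}\le4/e$, we have

$$\varepsilon_r\le\frac{32}{e}\,mT\Big(\frac\varepsilon m\Big)^2\le\varepsilon.$$

Moreover, $\bar K\mathcal R\subseteq13\kappa\rho r\,\mathcal Y$ and $1+\rho+13\kappa\rho r\le\lambda$. The tightened set thus contains $(1+\rho)\mathcal Y$, and Lemma 8 provides Assumption 1. Lemma 2 and Thm. 4 now apply. □

**Remark 11.** A restriction of the form $\varepsilon=O(1/T)$ is necessary, even for $\mathcal D=\{0\}$. Consider the chain

$$x^1(k+1)=w(k),\qquad x^{j+1}(k+1)=x^j(k)-u^j(k),\quad j<T,$$

with standard Gaussian noise and $x(0)=0$. Impose $|x^T|\le\eta$, and $|u^j|\le\eta$, $|x^j|\le\ell$ for $j<T$. Replacing $u^j(k)$ by zero for $j\le k$ in a disturbance-free trajectory shows that $\rho=1$.

Now apply $u^j=x^j$ for all $j$ once every $T-1$ steps, with a uniformly random phase, and $u=0$ otherwise. This keeps $x^T\equiv0$. For large $\ell$, it satisfies (3) with $\varepsilon=2/T$, whatever $\eta>0$ is. On the other hand,

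$$w(k)=\sum_{j<T}u^j(k+j)+x^T(k+T).$$

Under linear feedback, one of these $T$ Gaussian terms has standard deviation at least $1/T$. The inflation needed to accommodate a linear tube is therefore unbounded as $\eta\to0$.

## 5. IMPLEMENTATION

The gain $K$ can be obtained from a semidefinite program. For fixed $\gamma$, minimize $\max_ih_i^\top\Sigma h_i$ over $\Sigma\succeq0$ subject to the equality in (18), and set $K=\Sigma_{ux}\Sigma_{xx}^{-1}$. This is a weighted form of the usual covariance design for chance constraints (Schildbach et al., 2015). For any other gain, the sums in (4) follow from two Lyapunov equations.

The set $\Omega$ can come from any robust design for $\mathcal D$ and $\mathcal Z$. Thm. 10 uses the maximal robust control invariant set, which can be expensive to compute. That theorem reduces the mixed problem to a robust one and a semidefinite program, but it does not make the robust problem easier.

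Online, two convex programs are solved: the minimization over $\mathcal D$ in (9), and then (10). The series (8) converges geometrically, and it is a finite sum if $A_K$ is nilpotent. For $\theta>0$, any $\hat d$ whose value is within $\theta b$ of the minimum already yields a feasible initial state. The slack can thus absorb truncation and solver errors.

## 6. EXAMPLE

The following family of plants shows both that the factor $\tau$ in (11) is needed and that a common linear tube is insufficient.

Let $n$ be a power of two. By the Rudin–Shapiro construction (Rudin, 1959), there are $g_1,\dots,g_n\in\{\pm n^{-1/2}\}$ with

$$\Big|\sum_jg_j\,\xi^j\Big|\le\sqrt2\qquad\text{for all complex }\xi\text{ with }|\xi|=1.\tag{19}$$

Starting from $x(0)=0$, consider

$$\begin{aligned}x^0(k+1)&=w(k)+d(k),\\x^1(k+1)&=x^0(k)-u(k),\\x^{j+1}(k+1)&=x^j(k),\qquad j=1,\dots,n-1,\end{aligned}\tag{20}$$

with standard Gaussian white noise $w$ and $|d|\le\delta$. The constrained quantities are $u$ and the output $\zeta=\sum_{j=1}^ng_jx^j$.

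A controller that is told $d$ can apply $u(k)=d(k-1)$. It then has $|u|\le\delta$, and $\zeta$ is centered Gaussian with variance at most one. Any additional margin is the price of observing only $w+d$.

**Theorem 12.** Fix $\varepsilon\in(0,1/4]$ and consider (20) as $n\to\infty$.

(i) For every $\delta>0$, the scheme (10) ensures $|u(k)|\le\delta$ surely and $\mathbb P(|\zeta(k)|\le r_n)\ge1-\varepsilon$ for all $k$ and all admissible $d$, where $r_n=(1+o(1))\sqrt{2\ln n}$ does not depend on $\delta$.

(ii) Fix $\eta\in(0,1/2)$ and let $\delta=(1-\eta)\sqrt{2\ln n/n}$. For every causal controller with $|u|\le\delta\ln n$, there are a time $k$ and a deterministic admissible $d$ such that

$$\mathbb P\big(|\zeta(k)|\le(1-2\eta)\sqrt{2\ln n}\big)=o(1),$$

uniformly over controllers.

(iii) Let $\delta=n^{-1/4}$. Suppose that an affine causal controller, possibly time-varying and with memory, ensures $\mathbb P(|u(k)|\le\lambda\delta,\ |\zeta(k)|\le\lambda)\ge1-\varepsilon$ for all $k$ and all deterministic admissible $d$. Then $\lambda\ge n^{1/4}/3$.

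*Proof.* (i) Take $K=0$ and the single direction with $c_1^\top x=\zeta$. Then $A_K$ is nilpotent, and (4) holds with $\sigma_1=1$, $\gamma=1-1/(2n)$ and $\tau=4n$. For $\mathcal Y=\{|u|\le\delta,\ |\zeta|\le r\}$, the set

$$\Omega=\{z:\ |z^0|\le\delta,\ z^1=\dots=z^n=0\}$$

satisfies Assumption 1 with $v=z^0$. The input bound holds surely because $u=v_0$. Thm. 4 with $\theta=0$ bounds the risk by $8nr^2e^{-r^2/2}$, which gives the claim.

For the other two parts, write $s=w+d$. For $k\in\mathcal I=\{n+1,\dots,2n\}$, we have

$$\zeta(k)=Z(k)-U(k),\qquad Z(k)=\sum_jg_js(k-j-1),\qquad U(k)=\sum_jg_ju(k-j).$$

Parseval's identity and (19) give

$$\sum_{k\in\mathcal I}U(k)^2\le2\sum_{t=1}^{2n-1}u(t)^2.\tag{21}$$

Let $a=\delta\sqrt n$. For $k\in\mathcal I$, let $d^{(k)}$ equal $ag_j$ at time $k-j-1$ for $j=1,\dots,n$, and zero otherwise. This sequence is admissible and has Euclidean norm $a$. Under it, $Z(k)$ is Gaussian with mean $a$ and variance one.

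(ii) Write $\mathbb P_0$ for the law under $d\equiv0$. By (21), some $k\in\mathcal I$ satisfies $\mathbb E_0U(k)^2\le4\delta^2\ln^2n$. Hence

$$\mathbb P_0(|U(k)|>1)\le8\ln^3n/n.$$

The input is a function of the seed and of $s$. Under $d^{(k)}$, the law $\mathbb P_1$ of $s$ has density $\exp(aZ(k)-a^2/2)$ with respect to $\mathbb P_0$. With $t=(\ln n)^{1/4}$, it follows that

$$\mathbb P_1(|U(k)|>1)\le\mathbb P_1(Z(k)>a+t)+e^{a^2/2+at}\,\frac{8\ln^3n}{n}.$$

The right-hand side tends to zero, because $e^{a^2/2}=n^{(1-\eta)^2}$ and $at=o(\ln n)$. Thus $\zeta(k)\ge a-t-1$ with $\mathbb P_1$-probability tending to one. For large $n$, this value exceeds $(1-2\eta)\sqrt{2\ln n}$.

(iii) Up to constants, $u(t)=F_t^\top s$ for some vectors $F_t$, and $U(k)=\bar F_k^\top s$ with $\bar F_k=\sum_jg_jF_{k-j}$. For $d\equiv0$, the input is Gaussian with standard deviation $\|F_t\|_2$. Since $\varepsilon\le1/4$, its chance constraint forces $\|F_t\|_2\le\lambda\delta$.

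Applying (21) to each coordinate gives a $k\in\mathcal I$ with $\|\bar F_k\|_2\le2\lambda\delta$. The disturbances $\pm d^{(k)}$ shift the mean of $\zeta(k)$ by $\pm(a-\bar F_k^\top d^{(k)})$, and

$$a-\bar F_k^\top d^{(k)}\ge a-2\lambda\delta a=n^{1/4}-2\lambda.$$

Both shifted means must lie in $[-\lambda,\lambda]$, since otherwise the risk is at least $1/2$. Hence $n^{1/4}-2\lambda\le\lambda$. □

*Tube radius:* Since $\tau=4n$, parts (i) and (ii) identify the worst-case price of superposition as $\sqrt{2\ln\tau}$, including the constant. This is the classical threshold for detecting one of $\tau$ signals in Gaussian noise (Ingster and Suslina, 2003). The disturbance can aim at any of about $\tau$ future times, and below the threshold the controller cannot tell which.

*Common linear tubes:* Suppose that a scheme tightens the constraints by the combined tube of one linear feedback for $w$ and $d$. If the tightened set is nonempty, then by symmetry it contains the origin, and the linear feedback alone satisfies the constraints. By part (iii), every such design is infeasible until the constraints are inflated by $n^{1/4}/3$. The scheme (10) needs an output margin of only about $\sqrt{2\ln n}$, and no additional input authority.

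## 7. CONCLUSION

Optimizing over the initial nominal state lets a robust controller and a stochastic tube share a disturbance whose two components are never observed. For sub-Gaussian noise, the resulting convex scheme satisfies the chance constraints at every time step, against every non-anticipating bounded disturbance. The cost is a logarithmic enlargement of the tube. The example shows that this enlargement is unavoidable in the worst case, and that it can be far smaller than the margin required by any affine controller. For symmetric problems with i.i.d. noise, under the recovery assumption and at small risk, the scheme is within a logarithmic factor of the best causal controller.

The constants in Thm. 10 have not been optimized, and the plants in Sec. 6 have an order that grows with their memory. Whether the dependence on $\tau$ can be removed for plants of fixed order remains open, as does the extension to output feedback.
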